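# Boundary Null Controllability for Stochastic First-Order Multi-Dimensional Hyperbolic Systems: A Sharp Criterion for Generic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the null controllability of stochastic symmetric hyperbolic systems in any space dimension when only the boundary is controlled. Call a curve causal if its velocity lies in the convex hull of the joint numerical range of the coefficient matrices. Assume that the lower-order coefficients are deterministic. Assume also that either the noise matrix is Baire generic, or the coefficients are analytic in space and satisfy an explicit algebraic condition. We prove that a state can be steered to zero at time $T$ if and only if it vanishes at the starting points of the causal curves that stay in the domain until time $T$. In that case the zero control suffices.

It follows that the weight condition under which Li, Lü, Wang and Yang proved exact controllability with two controls, imposed uniformly on compact subsets, is necessary and sufficient for null controllability with one. Their time threshold, optimized over the weight on these subsets, gives the minimal time. For constant coefficients, the same criterion and minimal time hold under an irreducibility condition at a single frequency. No assumption is made on the multiplicities of the characteristics. The main tool is a unique continuation theorem along causal curves.

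## 1. Introduction and main results

Open channels, road traffic, gas flows and electromagnetic waves are all described by first-order hyperbolic systems. In one space dimension, their deterministic boundary control theory is well developed; see the survey [10]. Much less is known in several dimensions, especially when the coefficients fluctuate randomly.

Li, Lü, Wang and Yang [14] proved the exact controllability of stochastic symmetric hyperbolic systems under a weight condition, recalled below as Condition 1.1. They use a boundary control together with a control that acts on the diffusion term throughout the domain. They describe their condition as restrictive and leave open the question of using fewer controls. A control that can cancel the noise at every point is rarely available, and often one only wants to bring the system to rest. This leads to the following question: *when can the boundary control alone do so, and how long does it take?*

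We first fix some notation. Let $(\Omega,\mathcal F,\mathbf F,\mathbb P)$ be a complete filtered probability space, where $\mathbf F$ is the augmented natural filtration of a one-dimensional Brownian motion $W$. The subscript $\mathbb F$ indicates progressive measurability. We write $\langle\cdot,\cdot\rangle$ for the Euclidean product, and $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2$ in space.

Let $G\subset\mathbb R^n$ be a bounded domain with $C^2$ boundary $\Gamma$ and outward normal $\nu$. Let $A_1,\dots,A_n\in C^1(\overline G;\mathbb R^{N\times N})$ be symmetric. We extend them to compactly supported symmetric $C^1$ matrices on $\mathbb R^n$, and put
$$A(x,\xi)=\sum_{i=1}^n\xi_iA_i(x),\qquad h(x,\xi)=\text{the largest eigenvalue of }A(x,\xi).$$
Fix $c>0$ with $|A(x,\xi)|\le c|\xi|$. Consider the control system
$$
\begin{cases}
dy+\sum_{i=1}^nA_iy_{x_i}\,dt=B_1y\,dt+B_2y\,dW(t)&\text{in }(0,T)\times G,\\
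\zeta_-=u&\text{on }(0,T)\times\Gamma,\\
y(0)=y_0\in L^2(G;\mathbb R^N).
\end{cases}\tag{1.1}
$$
The incoming variable $\zeta_-$ is the component of $y$ in the negative spectral subspace of $A_\nu=A(x,\nu(x))$. The matrices $B_1,B_2$ are defined for $t\ge0$, progressively measurable, and bounded on bounded time intervals. This is the system of [14] with the internal control removed. Set
$$\mathcal L^*\psi=\sum_i(A_i\psi)_{x_i}+B_1^\top\psi .$$

**Definition 1.1.** A *solution in an open set* $G'\subset G$ is a progressively measurable $L^2(G';\mathbb R^N)$-valued process $y$ with $\sup_{t\le T}\mathbb E\|y(t)\|^2<\infty$ such that, for all $t\in[0,T]$ and $\psi\in C_c^\infty(G';\mathbb R^N)$,
$$
(y(t),\psi)=(y(0),\psi)+\int_0^t(y,\mathcal L^*\psi)\,ds+\int_0^t(B_2y,\psi)\,dW(s)\quad\text{a.s.}\tag{1.2}
$$
A solution in $G$ *has zero incoming data* if, for some $g\in L^2_{\mathbb F}(0,T;L^2(\Gamma;\mathbb R^N))$, identity (1.2) holds for all $\psi\in C^1(\overline G;\mathbb R^N)$ after adding
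$$-\int_0^t\!\!\int_\Gamma\langle g,(A_\nu^+)^{1/2}\psi\rangle\,d\Gamma\,ds$$
to its right-hand side. Here $A_\nu^+$ is the positive part of $A_\nu$.

The last requirement is the weak form of $A_\nu y=(A_\nu^+)^{1/2}g$, which expresses $u=0$.

**Definition 1.2.** A state $y_0$ *can be steered to zero at time $T$* if some solution in $G$ satisfies $y(0)=y_0$ and $y(T)=0$ a.s. System (1.1) is *null controllable at time $T$* if this holds for every $y_0$.

The transposition solutions of [14] satisfy (1.2) for every control $u$. Our negative results therefore apply to them, and to any other way of acting through the boundary. Our positive result produces a solution with $u=0$. Uniqueness for the boundary value problem is neither used nor claimed.

The structural assumption of [14] is the following. Deterministic versions appear in [7, 8].

**Condition 1.1** (on a compact set $F\subset\overline G$). There are $\eta\in C^1(\mathbb R^n)$ and $c_0>0$ such that $A(x,\nabla\eta(x))\le-c_0I$ for all $x\in F$.

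Let $T_0(F)$ be the infimum of $c_0^{-1}(\max_F\eta-\min_F\eta)$ over all such pairs, with $\inf\emptyset=\infty$. Exact controllability with two controls is proved in [14] for $T>T_0(\overline G)$.

For a unit vector $r\in\mathbb R^N$, put
$$V_r(x)=\big(\langle A_i(x)r,r\rangle\big)_{i=1}^n,\qquad K(x)=\operatorname{conv}\{V_r(x):|r|=1\}.$$
A Lipschitz curve $\gamma$ is *causal* if $\gamma'(t)\in K(\gamma(t))$ a.e. Define
$$S_T=\{\gamma(0):\ \gamma:[0,T]\to G\text{ is causal}\},\qquad T_*=\sup\{T:S_T\ne\emptyset\}.$$
We show in Section 2 that $S_T$ is open, that it is empty exactly when $T\ge T_*$, and that
$$T_*=\sup\{T_0(F):F\subset G\text{ compact}\}\le T_0(\overline G).\tag{1.3}$$

**Theorem 1.1.** *If $y_0=0$ a.e. in $S_T$, then there is a solution with zero incoming data such that $y(0)=y_0$ and $y(T)=0$. In particular, (1.1) is null controllable at every time $T\ge T_*$.*

The main difficulty is the converse. It fails without noise. For example, two uncoupled waves with speeds $\pm1$ leave an interval in finite time, although $T_*=\infty$. One has to show that the noise forces a solution to use every velocity in $K(x)$, and that no adapted boundary input can cancel the result. The following condition says that the noise feeds the fastest wave in each direction.

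**Condition 1.2.** The matrices $B_1,B_2$ are deterministic. Each point of $G$ has a complex neighborhood to which $A_i,B_1,B_2$ extend as functions continuous in $(t,x)$ and holomorphic in $x$. For all $t\ge0$, $x\in G$ and $\xi\ne0$, no nonzero subspace of $\mathbb R^N$ that is invariant under both $A(x,\xi)$ and $B_2(t,x)$ is orthogonal to $\ker(A(x,\xi)-h(x,\xi)I)$.

**Theorem 1.2.** *Assume one of the following.*

- *(a) $B_1$ is deterministic, and $B_2$ belongs to a certain dense $G_\delta$ subset of $C([0,\infty)\times\overline G;\mathbb R^{N\times N})$ determined by $G$, the $A_i$ and $B_1$.*
- *(b) $B_1$ is deterministic, $A_i$ and $B_1$ are smooth up to the boundary, and $B_2$ belongs to a certain dense $G_\delta$ subset of $C^\infty([0,\infty)\times\overline G;\mathbb R^{N\times N})$ determined by the same data.*
- *(c) Condition 1.2 holds.*

*Let $y$ be a solution in an open set $G'\subset G$, and let $\gamma:[s,t]\to G'$ be causal, with $0\le s<t\le T$. If $y(t)=0$ a.s. in a neighborhood of $\gamma(t)$, then $y(s)=0$ a.s. in a neighborhood of $\gamma(s)$.*

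Our main controllability result follows.

**Theorem 1.3.** *Under (a), (b) or (c), a state $y_0$ can be steered to zero at time $T$ if and only if $y_0=0$ a.e. in $S_T$. Hence (1.1) is null controllable at time $T$ if and only if $T\ge T_*$.*

*Consequently, for arbitrary symmetric $A_i\in C^1(\overline G)$, the following are equivalent:*

1. *System (1.1) is null controllable at time $T$ for all $B_1,B_2$.*
2. *Condition 1.1 holds on every compact $F\subset G$, with $T_0(F)\le T$.*

Thus, for these noises, boundary controls steer to zero only the states that the zero control already steers to zero.

For constant coefficients, it is enough to test the noise at one frequency.

**Theorem 1.4.** *Let $A_i,B_1,B_2$ be constant matrices. Assume that, for some $\zeta\in\mathbb C^n$, the matrices $B_1-A(\zeta)$ and $B_2$ have no common invariant subspace other than $\{0\}$ and $\mathbb C^N$. Then no nonzero state with compact support in $S_T$ can be steered to zero at time $T$. System (1.1) is null controllable at time $T$ if and only if $T\ge T_*$. It is null controllable at some time if and only if Condition 1.1 holds on $\overline G$.*

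*If some $A_i$ is not a multiple of $I$, the assumption holds for all $B_2$ outside a proper algebraic subset of $\mathbb R^{N\times N}$.*

**Remark 1.1.** Add to (1.1) arbitrary drift and diffusion controls supported in a closed set $F_0$. Theorem 1.2 applies in $G'=G\setminus F_0$. Under (a), (b) or (c), null controllability at time $T$ therefore requires $F_0$ to meet every causal curve $[0,T]\to G$. If $0\in K(x)$ for all $x$, this forces $F_0\supset G$. For such systems, the obstruction in [14, Theorem 1.3] extends from exact to null controllability.

**Remark 1.2.** For constant coefficients with $B_1=0$, Condition 1.2 is also necessary for the conclusion of Theorem 1.2. Indeed, suppose that a subspace violates it for a unit vector $\xi$. Plane waves $y(t,x\cdot\xi)$ with values in that subspace have fronts slower than $h(\xi)$, so a causal line overtakes them. We do not classify null controllability for degenerate noises, and we prove no necessity result for random $B_1,B_2$.

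We now compare these results with earlier work. Lü and Zhang [18] expected one boundary control to suffice for the null controllability of stochastic wave equations. Our results show that the analogous statement for first-order systems can fail even when all rays leave the domain. The lifting method of Lü and Wang [16] requires a right-invertible diffusion control operator, so it does not apply to (1.1). Lü and Yin [17] and Liao and Lü [15] discovered that nondegenerate noise improves unique continuation for scalar stochastic wave equations, in [15] even across characteristic surfaces. They use Carleman estimates and allow random coefficients. Theorem 1.2 treats general symmetric systems and reaches the whole propagation cone.

The invariance of subspaces under the noise matrix is a basic tool in finite dimensions [4]. Huang and Liu [11] alternate the noise multiplier with the heat semigroup to disprove single-control null controllability for a stochastic heat equation. Our proof in cases (a) and (b) uses related alternating products, together with a Zeno-type product formula [5, 19]. In case (c) we use a Holmgren-type argument whose last step, through a Laplace transform, is in the spirit of [22].

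The paper is organized as follows. Section 2 proves (1.3) and gives examples. Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.2. Section 5 proves Theorems 1.3 and 1.4, using a deterministic lemma established in Appendix A.

## 2. The geometric meaning of Condition 1.1

The set $K(x)$ has support function $h(x,\cdot)$. It is the classical convex bound on propagation velocities; see [12]. The duality between cone fields and monotone functions used below is also classical in spirit [6, 21]. We include proofs because we need the exact time.

Let $\mathcal D$ be the compact convex set of real symmetric nonnegative matrices of trace one, and put $V(x,\varrho)=(\operatorname{tr}\varrho A_i(x))_{i}$. Then $K(x)=V(x,\mathcal D)$. By Filippov's selection lemma [1], causal curves are the solutions of
$$\gamma'=V(\gamma,\varrho(t)),\qquad \varrho(\cdot)\text{ measurable with values in }\mathcal D.\tag{2.1}$$
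The field $V$ is Lipschitz in $x$ and linear in $\varrho$. Hence trajectories converge uniformly when their initial points converge and their controls converge weakly-$*$.

Perturbing the initial point shows that $S_T$ is open. A causal curve $[0,T]\to G$ can be prolonged slightly, so $S_T\neq\emptyset$ exactly when $T<T_*$.

**Lemma 2.1.** *Let $E\subset F\subset\overline G$ be compact. Suppose that no causal curve $[0,T]\to F$ starts in $E$. Then there is a smooth function $\varphi$ such that*
$$\varphi(0,\cdot)<0\text{ on }E,\qquad\varphi(T,\cdot)>0\text{ on }F,\qquad\varphi_tI+A(x,\nabla\varphi)\le0\text{ on }[0,T]\times F.$$

*Proof.* If $E=\emptyset$, take $\varphi=1$. Otherwise put
$$U(t,x)=\inf\Big\{\operatorname{dist}(\gamma(0),E)+\int_0^t\operatorname{dist}(\gamma(s),F)\,ds\Big\},$$
where $\gamma$ ranges over the causal curves in $\mathbb R^n$ with $\gamma(t)=x$. The infimum is attained, by weak-$*$ compactness of the controls. Gronwall's inequality for (2.1) and the dynamic programming principle show that $U$ is locally Lipschitz. We have $U(0,\cdot)=0$ on $E$, and the hypothesis gives $m=\min_FU(T,\cdot)>0$.

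Prolonging a curve with a constant control shows that, at each point of differentiability,
$$U_t+V(x,\varrho)\cdot\nabla U\le\operatorname{dist}(x,F)\qquad\text{for all }\varrho\in\mathcal D.$$
Let $U_\varepsilon$ be a mollification of $U$, one-sided in $t$. On $[0,T]\times F$ we have $|U_\varepsilon-U|\le C\varepsilon$ and $\partial_tU_\varepsilon+V_r\cdot\nabla U_\varepsilon\le C\varepsilon$ for every unit vector $r$. Take $\varphi=U_\varepsilon-C\varepsilon t-m/2$ with $\varepsilon$ small. ∎

**Proposition 2.1.** *For nonempty compact $F\subset\overline G$, the number $T_0(F)$ is the supremum of the durations of causal curves in $F$. In particular, (1.3) holds.*

*Proof.* Under Condition 1.1, $\eta$ decreases at rate at least $c_0$ along causal curves in $F$. Their durations are therefore at most $T_0(F)$.

Conversely, suppose that no causal curve in $F$ has duration $T$. Take $\varphi$ from Lemma 2.1 with $E=F$. Choose a smooth nondecreasing $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $\varphi(0,F)$ and $1$ on $\varphi(T,F)$. Put $\eta(x)=\int_0^T\vartheta(\varphi(t,x))\,dt$. Then $0\le\eta\le T$, and on $F$,
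$$A(x,\nabla\eta)=\int_0^T\vartheta'(\varphi)A(x,\nabla\varphi)\,dt\le-\int_0^T\vartheta'(\varphi)\varphi_t\,dt\;I=-I.$$
Hence $T_0(F)\le T$. Finally, (1.3) follows because every causal curve $[0,T]\to G$ has compact image. ∎

Thus $T_*$ and $T_0(\overline G)$ can differ only because of curves that touch $\Gamma$.

Suppose now that the $A_i$ are constant. If $0\in K$, constant curves are causal. If $0\notin K$, a separating hyperplane gives a linear weight $\eta$. Therefore
$$T_*<\infty\iff0\notin K\iff\text{Condition 1.1 holds on }\overline G.\tag{2.2}$$
If moreover $G$ is a ball of radius $R$, then $T_*=2R/\operatorname{dist}(0,K)$.

**Example 2.1** (Two transport equations). Let $G$ be a disc of radius $R$, and let $A_1=\operatorname{diag}(1,0)$, $A_2=\operatorname{diag}(0,1)$, $B_1=0$. Without noise, the zero control gives $y(2R)=0$. The matrix $B_2=\sigma\begin{pmatrix}0&1\\1&0\end{pmatrix}$ satisfies Condition 1.2 for every $\sigma\ne0$. Since $K$ is the segment from $(1,0)$ to $(0,1)$, the minimal time jumps to $2\sqrt2R$, however small $\sigma$ is.

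**Example 2.2** (Free and congested traffic). Let $G=(0,L)$ and $A_1=\operatorname{diag}(a_1(x),a_2(x))$ with $a_1<a_2$. Suppose that the coefficients are deterministic and analytic, and that the off-diagonal entries of $B_2$ never vanish. Then Condition 1.2 holds. In the free regime $a_1>0$, the minimal time is $\int_0^Ldx/a_1(x)$. In the congested regime $a_1<0<a_2$, no nonzero state can be steered to zero at any time.

**Example 2.3** (Rotating shallow water with random friction). Let $\mathbf U\in\mathbb R^2$ be the steady velocity and $c_s>0$ the gravity wave speed. Take
$$A(\xi)=(\mathbf U\cdot\xi)I+c_s\begin{pmatrix}0&\xi_1&\xi_2\\\xi_1&0&0\\\xi_2&0&0\end{pmatrix},\quad B_1=\begin{pmatrix}0&0&0\\0&-k&f\\0&-f&-k\end{pmatrix},\quad B_2=\sigma\operatorname{diag}(0,1,1),$$
with $f\sigma\ne0$. We check the assumption of Theorem 1.4 at $\zeta=(1,0)$. A common invariant subspace splits along $\mathbb Ce_1\oplus\operatorname{span}(e_2,e_3)$. If it contains $e_1$, it contains $e_2$ and then $e_3$. Otherwise it lies in $\mathbb Ce_3$, and it is zero because $f\ne0$.

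Here $K$ is the closed disc with center $\mathbf U$ and radius $c_s$. So the system is null controllable at some time if and only if the flow is torrential, that is, $|\mathbf U|>c_s$. For $0<|\mathbf U|<c_s$, every ray leaves $G$, yet no nonzero compactly supported state can be steered to zero.

**Example 2.4** (Wave-like systems). Suppose that $\operatorname{tr}A_i=0$ for all $i$, as for the acoustic, Maxwell and Dirac systems. Then $0=V(x,I/N)\in K(x)$, so $S_T=G$ for all $T$. Under (a), (b) or (c), only the zero state can be steered to zero.

## 3. Solutions with zero incoming data

*Proof of Theorem 1.1.* We divide the proof into three steps.

**Step 1. Approximate problems.** For large $k$, the set $G_k=\{x\in G:\operatorname{dist}(x,\Gamma)>1/k\}$ has a $C^2$ boundary $\Gamma_k$. Given $\varepsilon_k>0$, consider the following equation in $G_k$, for all $\psi\in H^1(G_k;\mathbb R^N)$:
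$$
d(y_k,\psi)=\Big[(y_k,\mathcal L^*\psi)-\int_{\Gamma_k}\langle A_\nu^+y_k,\psi\rangle\,d\Gamma-\varepsilon_k(\nabla y_k,\nabla\psi)\Big]dt+(B_2y_k,\psi)\,dW.\tag{3.1}
$$
We take $y_k(0)=y_0|_{G_k}$. For a smooth scalar function $\theta$, integration by parts gives
$$
2\Big(y,\sum_i(A_i\theta^2y)_{x_i}\Big)=\int_{\Gamma_k}\theta^2\langle A_\nu y,y\rangle\,d\Gamma+\Big(\Big[A(x,\nabla\theta^2)+\theta^2\sum_iA_{i,x_i}\Big]y,y\Big).
$$
Since $A_\nu-2A_\nu^+=-|A_\nu|$, the case $\theta=1$ shows that (3.1) is coercive. It therefore has a unique variational solution [13].

**Step 2. A weighted estimate.** Apply Lemma 2.1 with $F=\overline{G_k}$ and $E=\overline{G_k}\setminus S_T$, and call the resulting function $\varphi_k$. Put $\theta=e^{\lambda\varphi_k}$ with $\lambda\ge0$. Itô's formula, the identity above and the inequality $\partial_t\varphi_kI+A(x,\nabla\varphi_k)\le0$ give
$$
\begin{aligned}
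&\mathbb E\|\theta y_k(t)\|^2+\mathbb E\int_0^t\!\!\int_{\Gamma_k}\theta^2\langle|A_\nu|y_k,y_k\rangle\,d\Gamma\,ds+\varepsilon_k\mathbb E\int_0^t\|\theta\nabla y_k\|^2ds\\
&\qquad\le\|\theta(0)y_0\|^2+\big(C+4\varepsilon_k\lambda^2\|\nabla\varphi_k\|_\infty^2\big)\,\mathbb E\int_0^t\|\theta y_k\|^2ds.
\end{aligned}\tag{3.2}
$$
The norms are taken over $G_k$, and $C$ is independent of $k$ and $\lambda$.

Choose $\lambda_k$ so that $e^{2\lambda_k\varphi_k(T,\cdot)}\ge k$ on $G_k$. Then choose $\varepsilon_k\le1/k$ so that $4\varepsilon_k\lambda_k^2\|\nabla\varphi_k\|_\infty^2\le1$. Since $\theta(0)\le1$ a.e. where $y_0\ne0$, Gronwall's inequality yields
$$\mathbb E\|y_k(T)\|^2\le C\|y_0\|^2/k.\tag{3.3}$$

**Step 3. Passage to the limit.** Extend $y_k$ by zero to $G$. Transport $g_k=(A_\nu^+)^{1/2}y_k|_{\Gamma_k}$ to $\Gamma$ along the normals. By (3.2) with $\lambda=0$, the quantities
$$\sup_t\mathbb E\|y_k(t)\|^2,\qquad \mathbb E\int_0^T\|g_k\|_{L^2(\Gamma)}^2dt,\qquad\varepsilon_k\mathbb E\int_0^T\|\nabla y_k\|^2_{L^2(G_k)}dt$$
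are bounded. Along a subsequence, $y_k\rightharpoonup y$ and $g_k\rightharpoonup g$ in the corresponding $L^2_{\mathbb F}$ spaces.

Fix $\psi\in C^1(\overline G;\mathbb R^N)$ and $t\le T$. The right-hand side of (3.1), integrated over $[0,t]$, converges weakly in $L^2(\Omega)$, and its viscous term tends to zero. Hence $y_k(t)$ converges weakly in $L^2(\Omega;L^2(G))$ for every $t$. These limits define a version of $y$ that is a solution with zero incoming data. By (3.3), $y(T)=0$. ∎

## 4. Proof of the unique continuation theorem

In this section $B_1,B_2$ are deterministic, $B_2$ is continuous, and $y$ is a solution in $G'$. We extend $B_1,B_2$ boundedly to $\mathbb R^n$. In case (b), all extensions are taken smooth and compactly supported in $x$. Vanishing of $y$ is always meant almost surely.

### 4.1. Test functions that annihilate the solution

Let $R(s,t)\psi$ be the value at time $s$ of the solution of
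$$(\partial_s+\mathcal L^*)\Psi=0\ \text{ in }\mathbb R^n,\qquad\Psi(t)=\psi .$$
By the theory of symmetric systems [2], $R(s,t)$ is defined for both orders of $s,t$ and is strongly continuous. It enlarges supports by at most $c|t-s|$, and on bounded time intervals
$$\|R(s,t)\|_{L^2\to L^2}\le e^{C|t-s|}.\tag{4.1}$$
For regular $\Psi$, Duhamel's formula reads
$$R(s,t)\Psi(t)-\Psi(s)=\int_s^tR(s,\sigma)(\partial_\sigma+\mathcal L^*)\Psi(\sigma)\,d\sigma.\tag{4.2}$$
Define the deterministic vector space
$$\mathcal N(t)=\{\psi\in L^2(\mathbb R^n;\mathbb R^N):\ \operatorname{supp}\psi\Subset G',\ (y(t),\psi)=0\text{ a.s.}\}.$$

**Lemma 4.1.**

1. *If $\psi_k\in\mathcal N(t_k)$, $t_k\to t$, $\psi_k\to\psi$ in $L^2$ and $\operatorname{supp}\psi\Subset G'$, then $\psi\in\mathcal N(t)$.*
2. *Let $\psi\in\mathcal N(t)$ and $s\le t$. If the supports of $R(\sigma,t)\psi$, $s\le\sigma\le t$, lie in a compact subset of $G'$, then $R(s,t)\psi\in\mathcal N(s)$.*
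3. *If $t>0$, then $B_2(t)^\top\mathcal N(t)\subset\mathcal N(t)$.*
4. *If $y(t)=0$ in a ball $B(x,\rho)\subset G'$ and $s\le t$, then $y(s)=0$ in $B(x,\rho-c(t-s))$.*

*Proof.* By (1.2) and the bound on $\mathbb E\|y(t)\|^2$, the map $(t,\psi)\mapsto(y(t),\psi)\in L^2(\Omega)$ is continuous. This proves (1).

For (2), apply Itô's product formula to $y$ and a spatial mollification of $R(\sigma,t)\psi$. Friedrichs' commutator lemma allows us to remove the mollifier, and we get
$$0=(y(t),\psi)=(y(s),R(s,t)\psi)+\int_s^t\big(y(\sigma),B_2(\sigma)^\top R(\sigma,t)\psi\big)\,dW(\sigma).$$
The two terms on the right are orthogonal in $L^2(\Omega)$, so both vanish. This proves (2). By Itô's isometry, $B_2(\sigma)^\top R(\sigma,t)\psi\in\mathcal N(\sigma)$ for a.e. $\sigma\in(s,t)$. Letting $\sigma\uparrow t$ proves (3).

For (4), let $\psi$ be compactly supported in the smaller ball. Then $R(t,s)\psi\in\mathcal N(t)$, and (2) gives $\psi\in\mathcal N(s)$. ∎

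**Lemma 4.2.** *It suffices to prove Theorem 1.2 when $\gamma$ is an integral curve of one field $V_r$.*

*Proof.* The set $\mathcal D$ is the convex hull of the matrices $rr^\top$ with $|r|=1$. Hence every control in (2.1) is a weak-$*$ limit of piecewise constant controls of this form. So there is a finite concatenation of integral curves of fields $V_r$ that starts at $\gamma(s)$, stays in $G'$, and ends in the open set where $y(t)$ vanishes. Apply the special case to each piece, starting with the last. ∎

### 4.2. Generic noise

Lemma 4.1 allows us to insert $B_2^\top$ between propagators. We will show that, generically, any constant matrix can be inserted. Frequent insertion of a rank-one projection then turns the system into a scalar transport equation.

**Lemma 4.3.** *Let $|r|=1$, $P=rr^\top$, $s<t$ and $t_j=s+j(t-s)/m$. Let $a\in C([s,t];L^2(\mathbb R^n))$ solve*
$$\partial_\sigma a+\operatorname{div}(V_ra)+\langle B_1r,r\rangle a=0.\tag{4.3}$$
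*Then, as $m\to\infty$,*
$$PR(t_0,t_1)\,PR(t_1,t_2)\cdots PR(t_{m-1},t_m)\,\big(a(t)r\big)\longrightarrow a(s)r\quad\text{in }L^2 .$$

*Proof.* Let $a_\varepsilon$ be a spatial mollification of $a$, and put $F_\varepsilon=(\partial_\sigma+\mathcal L^*)(a_\varepsilon r)\in L^\infty(s,t;L^2)$. The function $r^\top F_\varepsilon$ is the left-hand side of (4.3) evaluated at $a_\varepsilon$. By Friedrichs' lemma, $PF_\varepsilon\to0$ in $L^1(s,t;L^2)$ as $\varepsilon\to0$. By (4.2),
$$
\begin{aligned}
&\sum_j\big\|PR(t_j,t_{j+1})a_\varepsilon(t_{j+1})r-a_\varepsilon(t_j)r\big\|\\
&\qquad\le\int_s^t\|PF_\varepsilon\|\,d\sigma+\sum_j\int_{t_j}^{t_{j+1}}\|(R(t_j,\sigma)-I)F_\varepsilon(\sigma)\|\,d\sigma .
\end{aligned}
$$
For fixed $\varepsilon$, the last sum tends to zero as $m\to\infty$, by dominated convergence. Since $|P|=1$, estimate (4.1) bounds every partial product by $e^{C(t-s)}$. We conclude by telescoping, letting first $m\to\infty$ and then $\varepsilon\to0$. ∎

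Fix a countable set $\mathcal T\subset C_c^\infty(G;\mathbb R^N)$ whose elements supported in $U$ span a dense subspace of $L^2(U;\mathbb R^N)$, for every open $U\subset G$. Call $(s,t,\psi)$ *admissible* if $0<s<t$ are rational, $\psi\in\mathcal T$, and $c(t-s)<\operatorname{dist}(\operatorname{supp}\psi,\Gamma)$.

For such a triple and a continuous matrix function $B$, let $\mathcal W(B)$ be the closed span in $L^2$ of the functions
$$R(s,\sigma_0)B(\sigma_0)^\top R(\sigma_0,\sigma_1)B(\sigma_1)^\top\cdots B(\sigma_m)^\top R(\sigma_m,t)\psi,\tag{4.4}$$
where $m\ge0$ and $s\le\sigma_0\le\dots\le\sigma_m\le t$.

**Lemma 4.4.** *Each of the spaces in (a) and (b) contains a dense $G_\delta$ set of functions $B$ with the following property. For every admissible triple, every $m\ge1$ and all constant matrices $M_j$,*
$$w=M_0^\top R(t_0,t_1)M_1^\top\cdots R(t_{m-1},t_m)M_m^\top\psi\in\mathcal W(B),\qquad t_j=s+\frac{j(t-s)}m.\tag{4.5}$$

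These are the sets meant in Theorem 1.2.

*Proof.* By linearity, the $M_j$ may be taken in a fixed basis, so there are countably many conditions. Both spaces are Fréchet spaces. By Baire's theorem, it suffices to show that
$$\mathcal O=\{B:\operatorname{dist}(w,\mathcal W(B))<\delta\}$$
is open and dense for each $w$ and each $\delta>0$. It is open because (4.4) depends continuously on $B$.

For a matrix function $C$, write $\widehat C(\sigma)=R(s,\sigma)C(\sigma)^\top R(\sigma,s)$. Then (4.4) equals $\widehat B(\sigma_0)\cdots\widehat B(\sigma_m)R(s,t)\psi$, and $w=\widehat M_0(t_0)\cdots\widehat M_m(t_m)R(s,t)\psi$.

Choose $\chi_j\in C_c^\infty(s,t)$ with $\int\chi_j^2=1$, supported in disjoint intervals close to the points $t_j$. Put $X_j=\int\chi_j^2\widehat M_j\,d\sigma$. By strong continuity, we can arrange that
$$\|X_0\cdots X_mR(s,t)\psi-w\|<\delta .$$
Given $B$, $\varepsilon>0$ and an integer $\ell\ge0$, with $\ell=0$ in case (a), set
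$$B^{k}(\sigma,x)=B(\sigma,x)+\varepsilon k^{-\ell}\cos(k\sigma)\sum_j\chi_j(\sigma)M_j .$$
Then $\|B^k-B\|_{C^\ell}\le C\varepsilon$ uniformly in $k\ge1$. Moreover,
$$
\begin{aligned}
X_{j,k}&:=\frac{2k^\ell}{\varepsilon}\int\chi_j\cos(k\sigma)\widehat{B^k}\,d\sigma\\
&\;=X_j+\int\chi_j^2\cos(2k\sigma)\widehat M_j\,d\sigma+\frac{2k^\ell}\varepsilon\int\chi_j\cos(k\sigma)\widehat B\,d\sigma .
\end{aligned}
$$
In case (a), the last two operators are uniformly bounded and tend strongly to zero, by the Riemann–Lebesgue lemma.

In case (b), $R$ preserves every $H^q$, and each $\sigma$-derivative of $\widehat B$ or $\widehat M_j$ costs one space derivative. After $\ell+1$ integrations by parts, the same two operators have norm $O(1/k)$ from $H^{q+\ell+1}$ to $H^q$, for every $q$.

In both cases,
$$X_{0,k}\cdots X_{m,k}R(s,t)\psi\longrightarrow X_0\cdots X_mR(s,t)\psi\quad\text{in }L^2.$$
The left-hand side lies in $\mathcal W(B^k)$, because the supports of the $\chi_j$ are ordered. Thus $B^k\in\mathcal O$ for large $k$, which proves density. ∎

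*Proof of Theorem 1.2 in cases (a) and (b).* Let $\Phi$ be the flow of $V_r$. Suppose first that $0<s<t$ are rational, and that $y(t)=0$ in an open set $U\subset G'$ with $c(t-s)<\operatorname{dist}(U,\partial G')$.

Let $\psi\in\mathcal T$ be supported in $U$. Lemma 4.1 gives $\mathcal W(B_2)\subset\mathcal N(s)$, so the functions (4.5) lie in $\mathcal N(s)$. By linearity and density, the same holds for every $\psi\in L^2(U;\mathbb R^N)$.

Take $\psi=a(t)r$, $M_1=\dots=M_m=P$ and $M_0^\top=er^\top$, where $e\in\mathbb R^N$ is arbitrary. Lemma 4.3 gives $a(s)e\in\mathcal N(s)$. By the method of characteristics, the map $a(t)\mapsto a(s)$ sends $L^2(U)$ onto $L^2(\Phi_{s-t}(U))$. Therefore
$$y(s)=0\quad\text{in }\Phi_{s-t}(U).\tag{4.6}$$

Now let $\gamma:[s,t]\to G'$ be any integral curve of $V_r$, with $y(t)=0$ near $\gamma(t)$. By Lemma 4.1(4), $y(t')$ vanishes in a ball $U$ around $\gamma(t')$ for some rational $t'\in(s,t)$. Shrink $U$ so that its backward flow until time $s$ stays in a compact subset of $G'$. Finitely many applications of (4.6) give $y(s')=0$ in $\Phi_{s'-t'}(U)$ for every rational $s'\in(s,t')$. Let $s'\downarrow s$ and apply Lemmas 4.1(1) and 4.2. ∎

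### 4.3. Analytic coefficients

The next proposition says that the front of a solution cannot move more slowly than the fastest wave.

**Proposition 4.1.** *Assume Condition 1.2. Let $0\le t_0<T$, $x_0\in G'$, $|\xi|=1$, $L>0$ and $\beta<h(x_0,\xi)$. Suppose that, for $(t,x)$ near $(t_0,x_0)$ with $t\ge t_0$, the solution vanishes where*
$$(x-x_0)\cdot\xi>\beta(t-t_0)+L|x-x_0|^2.$$
*Then $y(t_0)=0$ near $x_0$.*

*Proof.* Translate the coordinates so that $(t_0,x_0)=(0,0)$. Fix a small $\rho_0$ such that the hypothesis holds on $\overline B(0,\rho_0)\subset G'$ for small $t$, and such that the coefficients are holomorphic near the closed polydisc of radius $\rho_0$. We use a small parameter $\delta$ and a large parameter $\lambda\ge\lambda_0(\delta)\ge2/\delta$. Constants $C$ do not depend on either parameter.

**Step 1. Seminorms.** For $0<t\le\delta$, let $[\psi]_t$ be the $L^2$ distance from $\psi$ to the space of elements of $\mathcal N(t)$ supported in $\overline B(0,\rho_0-ct)$. Lemma 4.1 gives
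$$[R(s,t)\psi]_s\le C[\psi]_t\quad(0<s\le t),\qquad[B_2(t)^\top\psi]_t\le C[\psi]_t.\tag{4.7}$$
Put $Z_t=\{x:x\cdot\xi\le\beta t+L|x|^2\}$. If $\psi$ is supported in $B(0,\delta)$, the hypothesis gives $[\psi]_t\le\|\psi\|_{L^2(Z_t)}$.

Fix $\beta'\in(\beta,h(0,\xi))$ and set
$$\varphi(t,x)=x\cdot\xi-\beta't-(L+1)|x|^2,\qquad H=A(0,\xi)-\beta'I .$$
Then
$$\varphi(t,x)\le-|x|^2-(\beta'-\beta)t\quad\text{on }Z_t.\tag{4.8}$$

For a real power series $a=\sum a_\alpha x^\alpha$ with scalar, vector or matrix coefficients, put $\|a\|_\delta=\sum|a_\alpha|\delta^{|\alpha|}$. This norm is submultiplicative and dominates the supremum on $B(0,\delta)$. If $a$ is a polynomial of degree at most $k$, then $\|a_{x_i}\|_\delta\le(k/\delta)\|a\|_\delta$. By Cauchy's estimates, each coefficient $f$ of the equation satisfies $\|f(t,\cdot)-f(t,0)\|_\delta\le C\delta$.

Choose $\chi\in C_c^\infty(B(0,\delta/2))$ with $\chi=1$ on $B(0,\delta/4)$. For vector-valued $a$, define
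$$p_t(a)=\big[\chi e^{\lambda\varphi(t,\cdot)}a\big]_t,\qquad\mu=\sup\{p_t(a):0<t\le\delta,\ \|a\|_\delta\le1\}<\infty .$$
Let $k=\lfloor\delta^2\lambda\rfloor$. By (4.8), there is $\kappa=\kappa(\delta)>0$ such that each of the following is at most $e^{-\kappa\lambda}\|a\|_\delta$ for $\lambda\ge\lambda_0(\delta)$:

- (i) $p_t(a)$, when $t\ge\delta/2$;
- (ii) $p_t(a)$, when $a$ has only terms of degree greater than $k$;
- (iii) $[e^{\lambda\varphi}A(x,\nabla\chi)a]_t$.

For (ii), we used that $|a|\le2^{-k}\|a\|_\delta$ on $\operatorname{supp}\chi$. Finally, put
$$\epsilon(\delta)=\delta+\sup_{0\le t\le\delta}|B_2(t,0)-B_2(0,0)|,\qquad\Theta=\epsilon(\delta)\mu+e^{-\kappa\lambda}.$$

**Step 2. Comparison with a frozen equation.** Let $a$ be a vector polynomial of degree at most $k$. For $\sigma\ge s$, put $a(\sigma)=e^{-\lambda(\sigma-s)H}a$. Then
$$(\partial_\sigma+\mathcal L^*)\big(\chi e^{\lambda\varphi}a(\sigma)\big)=\lambda\chi e^{\lambda\varphi}b(\sigma)+e^{\lambda\varphi}A(x,\nabla\chi)a(\sigma),$$
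where
$$b(\sigma)=\big(A(x,\nabla\varphi)-A(0,\xi)\big)a(\sigma)+\lambda^{-1}\mathcal L^*a(\sigma).$$
By the choice of $k$,
$$\|b(\sigma)\|_\delta\le C\Big(\delta+\frac k{\lambda\delta}+\frac1\lambda\Big)\|a(\sigma)\|_\delta\le C\delta\|a(\sigma)\|_\delta .$$
Using (4.2), (4.7) and (iii), we obtain
$$p_s(a)\le Cp_t(a(t))+C\Theta\lambda\int_s^t\|a(\sigma)\|_\delta\,d\sigma,\qquad0<s\le t\le\delta.\tag{4.9}$$

**Step 3. From the fastest wave to all components.** Let $\mathcal G$ be the set of $e\in\mathbb R^N$ for which there is a constant $C_e$ such that
$$p_s(ae)\le C_e\Theta\|a\|_\delta$$
for all small $\delta$, all $\lambda\ge\lambda_0(\delta)$, all $s\in(0,\delta]$ and all scalar series $a$. This set is a subspace. By (i) and (ii), it suffices to check the inequality for $s\le\delta/2$ and for polynomials of degree at most $k$.

First, let $e\in\ker(A(0,\xi)-h(0,\xi)I)$. Then $He=(h(0,\xi)-\beta')e$, and this eigenvalue is positive. Apply (4.9) to $ae$ with $t=\delta$. By (i) and the exponential decay of $e^{-\lambda(\sigma-s)H}e$, we get $e\in\mathcal G$.

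Next, let $e\in\mathcal G$. Apply (4.9) to $a\exp(H)e$ with $t=s+1/\lambda$. This gives $\exp(H)e\in\mathcal G$. The symmetric matrix $H$ is a polynomial in $\exp(H)$, so $\mathcal G$ is invariant under $A(0,\xi)$.

Finally, the second inequality in (4.7) gives
$$p_s\big(aB_2(0,0)^\top e\big)\le Cp_s(ae)+\mu\,\|B_2(s,\cdot)-B_2(0,0)\|_\delta\|a\|_\delta|e|.$$
Since $\|B_2(s,\cdot)-B_2(0,0)\|_\delta\le C\epsilon(\delta)$, the space $\mathcal G$ is invariant under $B_2(0,0)^\top$.

Thus $\mathcal G^\perp$ is invariant under $A(0,\xi)$ and $B_2(0,0)$, and it is orthogonal to the top eigenspace. Condition 1.2 gives $\mathcal G=\mathbb R^N$. Hence
$$\mu\le C\big(\epsilon(\delta)\mu+e^{-\kappa\lambda}\big).$$
Fix $\delta$ with $C\epsilon(\delta)\le1/2$. Then $\mu\le2Ce^{-\kappa\lambda}$ for all large $\lambda$.

**Step 4. Conclusion.** Let $X\in L^2(\Omega)$ and $f=\mathbb E[Xy(0)]$. The definition of $[\cdot]_t$ gives $|\mathbb E[X(y(t),\psi)]|\le C_X[\psi]_t$. Take $\psi=\chi e^{\lambda\varphi(t,\cdot)}a$ and let $t\downarrow0$. For every vector polynomial $a$, we obtain
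$$\int\chi\langle f,a\rangle e^{\lambda\varphi(0,x)}dx=O(e^{-\kappa\lambda})\qquad(\lambda\to+\infty).$$
The left-hand side is the Laplace transform of a compactly supported measure on $\mathbb R$, namely the image of $\chi\langle f,a\rangle dx$ under $\varphi(0,\cdot)$. It is entire of exponential type and bounded on the imaginary axis. By the Phragmén–Lindelöf principle, its product with $e^{\kappa\lambda}$ is bounded for $\operatorname{Re}\lambda\ge0$. By the Paley–Wiener theorem, the measure is supported in $(-\infty,-\kappa]$.

Thus $\int_{\{\varphi(0,\cdot)>-\kappa\}}\chi\langle f,a\rangle\,dx=0$ for every polynomial $a$. It follows that $\chi f=0$ on $\{\varphi(0,\cdot)>-\kappa\}$. This neighborhood of $0$ does not depend on $X$, so $y(0)=0$ near $0$. ∎

*Proof of Theorem 1.2 in case (c).* Let $\gamma$ be an integral curve of $V_r$, and fix $\ell>\operatorname{Lip}(V_r)$. Put
$$\rho(\sigma)=\rho_1e^{\ell(\sigma-t)},\qquad D_\sigma=B(\gamma(\sigma),\rho(\sigma)).$$
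Choose $\rho_1$ so small that $\overline{D_\sigma}\subset G'$ for $s\le\sigma\le t$, and that $y(t)=0$ near $\overline{D_t}$.

Let $t_0$ be the infimum of those $\tau\in[s,t]$ such that $y(\sigma)=0$ near $\overline{D_\sigma}$ for all $\sigma\in[\tau,t]$. By Lemma 4.1(4), $t_0<t$. By Lemma 4.1(1), $y(\sigma)=0$ in $D_\sigma$ for all $\sigma\in[t_0,t]$.

Let $x_0\in\partial D_{t_0}$, and put
$$\xi=\frac{\gamma(t_0)-x_0}{\rho(t_0)},\qquad q(\sigma,x)=\frac{\rho(\sigma)^2-|x-\gamma(\sigma)|^2}{2\rho(t_0)}.$$
Then $q(t_0,x)=(x-x_0)\cdot\xi-|x-x_0|^2/(2\rho(t_0))$, and
$$-q_\sigma(t_0,x_0)=\xi\cdot V_r(\gamma(t_0))-\ell\rho(t_0)<\xi\cdot V_r(x_0)\le h(x_0,\xi).$$
Choose $\beta$ strictly between $-q_\sigma(t_0,x_0)$ and $h(x_0,\xi)$. Near $(t_0,x_0)$ and for $\sigma\ge t_0$, we have $q(\sigma,x)\ge q(t_0,x)-\beta(\sigma-t_0)$. Since $y$ vanishes where $q>0$, Proposition 4.1 gives $y(t_0)=0$ near $x_0$.

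Thus $y(t_0)=0$ near $\overline{D_{t_0}}$. Lemma 4.1(4) now forces $t_0=s$, and Lemma 4.2 completes the proof. ∎

## 5. The lack of null controllability

*Proof of Theorem 1.3.* Suppose that $y(T)=0$. By Theorem 1.2, $y_0$ vanishes near every point of $S_T$. The converse is Theorem 1.1. Since $S_T$ is open, every state vanishes on it exactly when it is empty, that is, when $T\ge T_*$.

By (1.3), statement 2 means $T\ge T_*$. This implies statement 1, by Theorem 1.1. Conversely, apply statement 1 with $B_1=0$ and any $B_2$ in the dense set of case (a). ∎

To prove Theorem 1.4, we need a deterministic lemma. For constant coefficients, put $\mathcal L=B_1-\sum_iA_i\partial_{x_i}$ on $\mathbb R^n$.

**Lemma 5.1.** *Let $f\in C_c^\infty(\mathbb R^n)$ and $0<2c\delta<\rho$. Suppose that $e^{\delta\mathcal L}(fe)=0$ in $B(x_1,\rho)$ for all $e\in\mathbb R^N$. Then, for every $v\in K$,*
$$f=0\quad\text{in }B\big(x_1-\delta v,\sqrt{\rho^2-4c^2\delta^2}\,\big).$$

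The proof is in Appendix A. The loss of radius is quadratic in $\delta$, which lets us follow a causal curve in finitely many steps.

*Proof of Theorem 1.4.* We extend the coefficients as constants, so that $R(s,t)=e^{(t-s)\mathcal L^*}$. Lemma 4.1 remains valid.

**Step 1. An algebraic identity.** By Burnside's theorem, there are $N^2$ words $w_j$ in the two matrices $B_1-A(\zeta)$ and $B_2$ that form a basis of $\mathbb C^{N\times N}$ at the given point $\zeta$. As $\zeta$ varies, their determinant is a nonzero real polynomial $p(\zeta)$. By Cramer's rule, for each real matrix $M$ there are real polynomials $q_j$ such that
$$p(\partial)M=\sum_jq_j(\partial)\,w_j(\mathcal L,B_2).\tag{5.1}$$

**Step 2. One time step.** Let $z$ be a solution in $G'$ whose spatial derivatives of all orders are also solutions. Suppose that $z(t)=0$ in $U=B(x_1,\rho)$, where $B(x_1,2\rho)\Subset G'$. Let $2c\delta<\rho$ and $0<\delta\le t$. We claim that, for all $v\in K$,
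$$p(\partial)z(t-\delta)=0\quad\text{in }B\big(x_1-\delta v,\sqrt{\rho^2-4c^2\delta^2}\,\big).\tag{5.2}$$

Let $\psi\in C_c^\infty(U;\mathbb R^N)$. For small $\tau_1,\dots,\tau_l>0$, the function $e^{(\tau_1+\dots+\tau_l)\mathcal L^*}\psi$ is still supported in $U$. Applying Lemma 4.1 to it, with $\mathcal N$ defined by $z$, gives
$$e^{\tau_1\mathcal L^*}B_2^\top\cdots e^{\tau_l\mathcal L^*}B_2^\top e^{\delta\mathcal L^*}\psi\in\mathcal N(t-\delta).$$
Differentiate in the $\tau_j$ and let them tend to zero. Powers of $\mathcal L^*$ on the right, and scalar constant-coefficient operators, can be absorbed into $\psi$. The adjoint of (5.1) therefore gives
$$p(-\partial)M^\top e^{\delta\mathcal L^*}\psi\in\mathcal N(t-\delta)\qquad\text{for every }M.$$

Let $X\in L^2(\Omega)$, and let $\chi\in C_c^\infty(G')$ equal $1$ on $B(x_1,2\rho)$. The last relation says that each component $f$ of $\chi\,\mathbb E[Xp(\partial)z(t-\delta)]$ satisfies the hypothesis of Lemma 5.1. This proves (5.2).

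**Step 3. Following a causal curve.** Let $y$ be a solution in $G$ with $y(T)=0$, and let $\gamma:[0,T]\to G$ be causal. Choose $\rho>0$ with $\operatorname{dist}(\gamma([0,T]),\Gamma)>4\rho$. Choose $m\ge2$ with $4c^2T^2/m\le\rho^2/2$, and put $\delta=T/m$.

For $\varepsilon<\rho$, the spatial mollification $y_\varepsilon$ and all its derivatives are solutions in $G'=\{x\in G:\operatorname{dist}(x,\Gamma)>\rho\}$. Since $K$ is closed and convex, $\gamma(t)-\gamma(t-\delta)\in\delta K$. By induction, (5.2) gives
$$p(\partial)^jy_\varepsilon(T-j\delta)=0\quad\text{in }B\big(\gamma(T-j\delta),\sqrt{\rho^2-4jc^2\delta^2}\,\big),\qquad0\le j\le m.$$
Letting $\varepsilon\to0$, we find that $p(\partial)^my_0=0$ near $\gamma(0)$ in the sense of distributions.

Suppose that $y_0$ has compact support in $S_T$. A finite covering gives $p(\partial)^my_0=0$ in $\mathbb R^n$ for some $m$. Taking the Fourier transform yields $y_0=0$. Together with Theorem 1.1 and (2.2), this proves the controllability statements.

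**Step 4. Genericity of the assumption.** Suppose that $A_i$ is not scalar, and take a unit vector $e_1$ that is not one of its eigenvectors. Complete it to an orthonormal basis such that $\langle A_ie_1,e_j\rangle\ne0$ for all $j\ge2$. The invariant subspaces of $B=\sum_jj\,e_je_j^\top$ are the coordinate subspaces, so the pair $(A_i,B)$ is irreducible.

By Burnside's theorem, some determinant of words in $A_i$ and $B$ is nonzero. It remains nonzero when $A_i$ is replaced by $A_i-B_1/\tau$, with $\tau$ large. With this first matrix fixed, the determinant is a nonzero polynomial in $B$. Outside its zero set, the assumption holds with $\zeta_i=\tau$ and all other coordinates of $\zeta$ equal to zero. ∎

## Appendix A. The proof of Lemma 5.1

We use two classical facts about the analytic wave front set $WF_A(f)$ of a compactly supported function.

- If a real analytic function $q$ attains its maximum over $\operatorname{supp}f$ at $x_0$, and $dq(x_0)\ne0$, then $(x_0,\pm dq(x_0))\in WF_A(f)$ [9, Theorem 8.5.6].
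- We have $(x_0,\xi_0)\notin WF_A(f)$ if the transform
$$T_\lambda f(x,\xi)=\int e^{i\lambda(x-x')\cdot\xi-\lambda|x-x'|^2/2}f(x')\,dx'$$
decays exponentially as $\lambda\to\infty$, uniformly for $(x,\xi)$ near $(x_0,\xi_0)$ [3, 20].

**Step 1. A touching point.** Let $\mathbf u=e^{\delta\mathcal L}(fI)$. This matrix function is smooth, has compact support, and vanishes in $B(x_1,\rho)$. Put $b=x_1-\delta v$. Since $fI=e^{-\delta\mathcal L}\mathbf u$ and $|b-x_1|+c\delta<\rho$, the function $f$ vanishes near $b$.

Suppose that the lemma fails. Then $\rho'=\operatorname{dist}(b,\operatorname{supp}f)$ satisfies $0<\rho'^2<\rho^2-4c^2\delta^2$. Write a nearest point of the support as $x_0=b-\rho'\xi_0$, with $|\xi_0|=1$. The first fact, applied to $q=-|x-b|^2$, gives
$$(x_0,\xi_0)\in WF_A(f).\tag{A.1}$$
Let $F=\{w\in K:w\cdot\xi_0=h(\xi_0)\}$. For $w\in F$ we have $(w-v)\cdot\xi_0\ge0$, and so
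$$|x_0+\delta w-x_1|^2=|\delta(w-v)-\rho'\xi_0|^2\le\rho'^2+4c^2\delta^2<\rho^2.$$
Hence the compact convex set $x_0+\delta F$ is at distance at least $4d$ from $\operatorname{supp}\mathbf u$, for some $d>0$.

**Step 2. Recovering $f$ from the fastest waves.** Put $H_\lambda(\eta)=A(\eta)+iB_1/\lambda$. Let $\varepsilon$ be small and $\lambda$ large. For $\eta\in\mathbb C^n$ with $|\eta-\xi_0|\le2\varepsilon$, let $\Pi_\lambda(\eta)$ be the Riesz projection of $H_\lambda(\eta)$ associated with its eigenvalues near $h(\xi_0)$. It is holomorphic in $\eta$. It differs by $O(\varepsilon+1/\lambda)$ from the orthogonal projection onto $E=\ker(A(\xi_0)-h(\xi_0)I)\subset\mathbb C^N$, and its trace is $\dim E$.

Since $\widehat{\mathbf u}(\lambda\eta)=e^{-i\delta\lambda H_\lambda(\eta)}\widehat f(\lambda\eta)$, we have
$$(\dim E)\,\widehat f(\lambda\eta)=\operatorname{tr}\big[\Pi_\lambda(\eta)e^{i\delta\lambda H_\lambda(\eta)}\widehat{\mathbf u}(\lambda\eta)\big].$$
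Moreover,
$$T_\lambda f(x,\xi)=\Big(\frac\lambda{2\pi}\Big)^{n/2}\int_{\mathbb R^n}e^{i\lambda x\cdot\eta-\lambda|\eta-\xi|^2/2}\widehat f(\lambda\eta)\,d\eta .$$
For $|\xi-\xi_0|\le\varepsilon/2$, the region $|\eta-\xi_0|>\varepsilon$ makes an exponentially small contribution. Up to this error,
$$(\dim E)\,T_\lambda f(x,\xi)=\Big(\frac\lambda{2\pi}\Big)^{n/2}\int\operatorname{tr}\big[k_\lambda(x-x')\mathbf u(x')\big]dx',\tag{A.2}$$
where
$$k_\lambda(z)=\int_{|\eta-\xi_0|\le\varepsilon}e^{i\lambda z\cdot\eta-\lambda(\eta-\xi)\cdot(\eta-\xi)/2}\,\Pi_\lambda(\eta)e^{i\delta\lambda H_\lambda(\eta)}\,d\eta .$$

**Step 3. A contour deformation.** Let $|x-x_0|\le d$, $x'\in\operatorname{supp}\mathbf u$ and $z=x-x'$. Separating $x'$ from $x_0+\delta F$, we find a unit vector $\theta\in\mathbb R^n$ such that
$$\theta\cdot z+\delta m_\theta\ge3d,\qquad m_\theta=\min_{w\in F}\theta\cdot w.$$
Replace the real variable $\eta$ by $\eta+i\sigma\theta$, where $0\le\sigma\le\sigma_0=\min(\varepsilon,d)$.

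For a unit vector $q\in E$, the Hermitian products $(\langle A_iq,q\rangle)_i$ form a point of $F$, as one sees by separating the real and imaginary parts of $q$. Hence, for small $\varepsilon$ and large $\lambda$, uniformly in $\theta$,
$$\langle A(\theta)q,q\rangle\ge(m_\theta-d/\delta)|q|^2\qquad\text{for }q\in\operatorname{Ran}\Pi_\lambda(\eta+i\sigma\theta).$$
This range is invariant under the equation $q'=i\lambda H_\lambda(\eta+i\sigma\theta)q$. Along its solutions,
$$\frac12\frac d{d\tau}|q|^2\le-\lambda\sigma\langle A(\theta)q,q\rangle+|B_1||q|^2 .$$
It follows that $|\Pi_\lambda e^{i\delta\lambda H_\lambda}|\le Ce^{-\lambda\sigma(\delta m_\theta-d)}$ at $\eta+i\sigma\theta$. The integrand of $k_\lambda(z)$ at this point is therefore bounded by
$$C\exp\Big(-2d\lambda\sigma+\frac{\lambda\sigma^2}2-\frac{\lambda|\eta-\xi|^2}2\Big)\le C\exp\Big(-d\lambda\sigma-\frac{\lambda|\eta-\xi|^2}2\Big).$$

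By Stokes' theorem, we may replace the real ball by its translate at $\sigma=\sigma_0$, together with the lateral part $|\eta-\xi_0|=\varepsilon$, $0\le\sigma\le\sigma_0$. This gives
$$|k_\lambda(z)|\le C\big(e^{-d\sigma_0\lambda}+e^{-\varepsilon^2\lambda/8}\big),$$
uniformly in $x$, $x'$ and $\xi$. By (A.2), $T_\lambda f$ decays exponentially near $(x_0,\xi_0)$. This contradicts (A.1). ∎

## References

1. J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, 1984.
2. S. Benzoni-Gavage and D. Serre, *Multi-dimensional Hyperbolic Partial Differential Equations*, Oxford University Press, 2007.
3. J.-M. Bony, Équivalence des diverses notions de spectre singulier analytique, *Séminaire Goulaouic–Schwartz* 1976–1977, exposé 3.
4. R. Buckdahn, M. Quincampoix and G. Tessitore, A characterization of approximately controllable linear stochastic differential equations, in *Stochastic Partial Differential Equations and Applications VII*, Chapman & Hall/CRC, 2006.
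5. P. R. Chernoff, Note on product formulas for operator semigroups, *J. Funct. Anal.* 2 (1968), 238–242.
6. A. Fathi and A. Siconolfi, On smooth time functions, *Math. Proc. Cambridge Philos. Soc.* 152 (2012), 303–339.
7. G. Floridia, H. Takase and M. Yamamoto, A Carleman estimate and an energy method for a first-order symmetric hyperbolic system, arXiv:2110.12465.
8. M. Herty and F. Thein, Boundary feedback control for hyperbolic systems, arXiv:2303.05598.
9. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.
10. L. Hu and G. Olive, Control of 1D first-order linear hyperbolic systems: a brief survey, arXiv:2610.00139.
11. F. Huang and Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337.
12. J.-L. Joly, G. Métivier and J. Rauch, Hyperbolic domains of determinacy and Hamilton–Jacobi equations, *J. Hyperbolic Differ. Equ.* 2 (2005), 713–744.
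13. N. V. Krylov and B. L. Rozovskii, Stochastic evolution equations, *J. Soviet Math.* 16 (1981), 1233–1277.
14. Z. Li, Q. Lü, Y. Wang and H. Yang, Exact controllability for stochastic first-order multi-dimensional hyperbolic systems, arXiv:2601.18270.
15. Z. Liao and Q. Lü, Unique continuation property for stochastic wave equations, arXiv:2601.21854.
16. Q. Lü and Y. Wang, Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations, arXiv:2611.35354.
17. Q. Lü and Z. Yin, Unique continuation for stochastic hyperbolic equations, arXiv:1701.03599.
18. Q. Lü and X. Zhang, Exact controllability for a refined stochastic wave equation, arXiv:1901.06074.
19. B. Misra and E. C. G. Sudarshan, The Zeno's paradox in quantum theory, *J. Math. Phys.* 18 (1977), 756–763.
20. J. Sjöstrand, *Singularités analytiques microlocales*, Astérisque 95, 1982.
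21. D. Sullivan, Cycles for the dynamical study of foliated manifolds and complex manifolds, *Invent. Math.* 36 (1976), 225–255.
22. D. Tataru, Unique continuation for solutions to PDE's; between Hörmander's theorem and Holmgren's theorem, *Comm. Partial Differential Equations* 20 (1995), 855–884.
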